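\documentclass[a4paper,draftcls,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\newcommand{\es}{\varepsilon_s}
\newtheorem{theorem}{Theorem}

\title{A Short Proof that the Rate $\frac{1}{2}\log(1+\es)$ Is Achievable in the Discrete-Time Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
An elementary proof is given of Martinez's theorem that the rate $\frac{1}{2}\log(1+\es)$ is achievable in the discrete-time Poisson channel with average energy $\es$ and no dark current. The output divided by the square root of the input equals that square root plus a noise of unit variance. The usual linear-estimation bound on mutual information then applies, because the map $s\mapsto|s-b/s|$ preserves length on the positive half-line for every $b\geq 0$.
\end{abstract}

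\section{Introduction}

The discrete-time Poisson channel without dark current is the memoryless channel that turns an energy $x\geq 0$ into a count $y\in\{0,1,2,\dots\}$ with probability
\begin{equation}\label{eq:channel}
  W(y|x)=e^{-x}\frac{x^y}{y!}.
\end{equation}
It is the basic model of photon counting. Given the input $X$, the output $Y$ has mean and variance both equal to $X$.

We write $\E[\cdot]$ for expectation and use natural logarithms. By the coding theorem for memoryless channels with an input cost \cite[Sec.~7.3]{gallager}, the capacity at average energy $\es$ is
\begin{equation}\label{eq:capacity}
  \mathrm{C}(\es)=\sup_{\E[X]\leq\es} I(X;Y),
\end{equation}
where $I(X;Y)$ is the mutual information. This supremum has no known closed form. Lapidoth and Moser \cite{lapidothmoser} proved that
\begin{equation}
  \mathrm{C}(\es)\geq \frac{1}{2}\log\es+(1+\es)\log\Bigl(1+\frac{1}{\es}\Bigr)-1-\sqrt{\frac{\pi}{24\es}},
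\end{equation}
and Martinez \cite{martinez07} expressed the mutual information of a gamma input as an integral.

Martinez \cite{martinez08} later obtained the bound $\mathrm{C}(\es)\geq\frac{1}{2}\log(1+\es)$. His proof, the simplest known to us, adapts Lapidoth's study of nearest-neighbor decoding \cite{lapidoth96}. It introduces a decoding metric, invokes the achievability of the generalized mutual information under mismatched decoding \cite{ganti}, and evaluates that quantity with a tabulated integral. The result is a function of two parameters, which are then tuned so that the unwanted terms cancel.

In this note we prove the same bound, for the same input, from one second moment and the length of one interval. Mismatched decoding, the tabulated integral and the two-parameter calculation are not needed. The only constant in the proof is the coefficient $\es/(1+\es)$ of linear least-squares estimation.

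The ingredients are classical. We bound the mutual information by means of an auxiliary backward channel, as in \cite{barber}. For additive noise, a Gaussian backward channel centered at the linear estimate is a standard choice; the argument appears in entropy form in \cite{medard}. The length-preserving map is the Cauchy--Schl\"omilch substitution \cite{amdeberhan}, which also underlies the table entry used in \cite{martinez08}. Baker \cite{baker} used this map to construct probability densities, including the one below. Ghourchian \emph{et al.}\ \cite{ghourchian} used the same normalization, together with the square root of the input, for Gaussian channels with signal-dependent noise. Our contribution is to observe that this map reduces Martinez's theorem to the linear-estimation argument.

\section{Main Result}

For $v>0$, define the even function
\begin{equation}\label{eq:halfnormal}
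  g_v(s)=\sqrt{\frac{2}{\pi v}}\,e^{-\frac{s^2}{2v}}.
\end{equation}
On $(0,\infty)$ it is the half-normal probability density with second moment $v$. Let $S>0$ have density $g_{\es}$, and transmit $X=S^2$. This is the gamma input of parameter $1/2$ and mean $\es$ used in \cite{martinez08}.

Given $S$, the ratio $Y/S$ has mean $S$ and variance $1$. It thus resembles the output of an additive-noise channel with signal-to-noise ratio $\es$. The receiver cannot form this ratio, since it does not know $S$. This turns out not to matter. For additive noise, one uses that the estimation error is a translate of the input once the output is fixed, and translations preserve length. The absolute value of our error preserves length as well.

\begin{theorem}[Martinez \cite{martinez08}]\label{thm:main}
For every $\es>0$, the input $X=S^2$ to the channel \eqref{eq:channel} satisfies $\E[X]=\es$ and
\begin{equation}
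  I(X;Y)\geq\frac{1}{2}\log(1+\es).
\end{equation}
Hence the rate $\frac{1}{2}\log(1+\es)$ is achievable with average energy $\es$.
\end{theorem}

For $\es=0$ the rate is zero, and there is nothing to prove.

\begin{proof}
Put $c=\es/(1+\es)$ and $U=S-cY/S$. Given $S$, the error $U$ has mean $(1-c)S$ and variance $c^2$, so
\begin{equation}\label{eq:mse}
  \E[U^2]=(1-c)^2\es+c^2=c.
\end{equation}

For $b\geq0$ and $s,t>0$, the inequality $|s-b/s|<t$ says that $s^2-ts-b<0<s^2+ts-b$, that is,
\begin{equation}\label{eq:interval}
  \frac{\sqrt{t^2+4b}-t}{2}<s<\frac{\sqrt{t^2+4b}+t}{2}.
\end{equation}
This interval has length $t$. Therefore $s\mapsto|s-b/s|$ carries Lebesgue measure on the half-line to itself. Taking $b=cy$, we see that
\begin{equation}\label{eq:backward}
  Q(s|y)=g_c(s-cy/s)
\end{equation}
is a probability density in $s>0$ for every output $y$.

Let $P(s|y)$ be the conditional density of $S$ given $Y=y$. The relative entropy of $P(\cdot|y)$ with respect to $Q(\cdot|y)$ is non-negative. Since $X$ and $S$ determine each other, it follows that
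\begin{align}
  I(X;Y)=\E\left[\log\frac{P(S|Y)}{g_{\es}(S)}\right]
  &\geq\E\left[\log\frac{Q(S|Y)}{g_{\es}(S)}\right]\label{eq:bound}\\
  &=\frac{1}{2}\log\frac{\es}{c}-\frac{\E[U^2]}{2c}+\frac{\E[S^2]}{2\es}
  =\frac{1}{2}\log(1+\es),
\end{align}
where the last step uses Eq.~\eqref{eq:mse} and $\E[S^2]=\es$. Achievability follows from Eq.~\eqref{eq:capacity}.
\end{proof}

We close with two remarks, on which the proof does not depend. First, the decoder of \cite{martinez08} can be read off from $Q$. Its metric is $q(x,y)=e^{-ax-y^2/x}$ with $a=1+1/\es=1/c$. Expanding the square in Eq.~\eqref{eq:backward}, with $x=s^2$, gives
\begin{equation}
  \frac{Q(s|y)}{g_{\es}(s)}=\sqrt{1+\es}\;e^{y}\,q(x,y)^{c/2}
  =\frac{q(x,y)^{c/2}}{\E\bigl[q(X,y)^{c/2}\bigr]}.
\end{equation}
The second equality holds because, for each $y$, the left-hand side averages to one over the input. So the right-hand side of Eq.~\eqref{eq:bound} is, by definition \cite{ganti}, the generalized mutual information of $q$ with exponent $c/2$. This recovers Martinez's evaluation of that quantity. It also shows that $Q$ is the backward channel implicit in his final choice of parameters, both of which are explained by the estimation coefficient $c$.

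Second, \cite{martinez08} asks about adding an independent Poisson or geometric noise to the output. Such a noise, taking values in $\{0,1,2,\dots\}$, has mean $\lambda$ and variance $\sigma^2\geq\lambda$. If $Y$ now denotes the noisy output, then $Y+\sigma^2-\lambda$ is non-negative, with conditional mean and variance $X+\sigma^2$. Let $S-\sigma>0$ have density $g_v$ and transmit $X=S^2-\sigma^2$, where $v>0$ solves $v+2\sigma\sqrt{2v/\pi}=\es$, so that $\E[X]=\es$. The proof above, applied to the shifted output with $c=(\es+\sigma^2)/(1+\es+\sigma^2)$ and with $g_v(S-\sigma)$ in place of $g_{\es}(S)$, yields
\begin{equation}
  I(X;Y)\geq\frac{1}{2}\log\left(v+\frac{v}{\es+\sigma^2}\right).
\end{equation}
For $\sigma=0$ this is Theorem~\ref{thm:main}. For $\sigma>0$ the bound is negative at small $\es$, so it answers the question only in part. Other lower bounds for Poisson noise are given in \cite{cao}.

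\end{document}
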